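\documentclass[12pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\dt}{\,\mathrm{d}t}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\meas}{meas}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Tolls on steady-state turnpike manifolds of nonlinear port-Hamiltonian systems}
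\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy that a nonlinear port-Hamiltonian descriptor system dissipates while traveling along its turnpike manifold is studied.
The descriptor and input matrices are constant, and the manifold consists of steady states.
Under regularity and controllability assumptions, the least loss in shrinking neighborhoods of the manifold is shown to be a possibly degenerate Finsler distance, given by a frequency-domain formula.
This toll can be positive, however long the horizon.
Then, explicit systems with bounded controls and a one-dimensional tolled turnpike are considered.
For nearby endpoints and a nondegenerate optimal frequency, the sign of a quartic coefficient decides whether optimal trajectories pay the toll or take a cheaper detour.
In the first case, the $1/T$ correction of the cost is found, and the bound $\varepsilon^{-2}$ in the manifold turnpike property is sharp.
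\end{abstract}

\section{Introduction}

Over long horizons, optimal trajectories tend to spend most of their time near a distinguished subset of the state space.
This is the \emph{turnpike phenomenon}, see~\cite{TreZ25} for a survey.
If the subset is a manifold~\cite{FauFO22}, a trajectory may join it at one point and leave it at another.
The turnpike property does not say how the trajectory gets from the first point to the second, or at what price.
In this paper, we ask whether the turnpike charges a toll.

For \emph{port-Hamiltonian} (\textsf{pH}) systems, the question has a physical meaning.
A transition with minimal energy supply is one with minimal dissipation, and the turnpike is the set $\MM$ on which dissipation vanishes.
Results of this kind were obtained in~\cite{SchPFWM21,FauMP22} for linear systems and in~\cite{PhiSW24} for irreversible thermodynamic systems.
Karsai~\cite{Kar23} considered nonlinear descriptor systems, for which $\MM$ is a manifold under a rank condition.
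His dissipation inequality bounds the time spent at distance more than $\varepsilon$ from $\MM$ by a multiple of $\varepsilon^{-2}$, and his proof uses that no cost accrues on $\MM$.
One may expect that travel close to $\MM$ also becomes free when it is slow.
This is the case in the theory of thermodynamic length~\cite{SalB83}, where the loss on a horizon $T$ is of order $1/T$.
Similarly, velocity turnpikes and linear turnpikes come with deviations of order $1/T$~\cite{FauFOW19,Tre20}.

We show that this expectation can fail, and we determine by how much.
We consider smooth systems with constant descriptor and input matrices for which $\MM$ consists of steady states, under the rank, integrability and controllability conditions of Assumption~\ref{as:main}.
Directions along $\MM$ that the linearized system can reach are free.
In the other directions, the state advances only because small oscillations are rectified by the nonlinearity.
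Speed and dissipation are then both quadratic in the amplitude, so slowing down does not help.
Theorem~\ref{thm:toll} identifies the least loss near $\MM$ as a Finsler distance $d_\Phi$, computed from second derivatives on $\MM$.

Theorem~\ref{thm:second} answers whether optimal trajectories, which are free to leave $\MM$, actually pay this toll.
It concerns explicit systems with bounded controls, a one-dimensional tolled turnpike, nearby endpoints and a nondegenerate optimal frequency.
The answer depends on a quartic coefficient $\beta$.
If $\beta>0$, the minimal loss is
\[
d_\Phi+\frac1T\Big(\int\sqrt{\beta}\,\mathrm{d}z\Big)^2+o(1/T),
\]
and optimal trajectories keep a distance of order at least $T^{-1/2}$ from $\MM$ for a fixed fraction of the horizon.
Hence the exponent in the bound $\varepsilon^{-2}$ cannot be improved.
If $\beta<0$, a detour away from $\MM$ is strictly cheaper than the toll.
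Both cases occur for an induction motor.

Several of the ideas have precedents.
Motion by rectified oscillations was studied by Brockett~\cite{Bro97,Bro03}, and steering by second-order terms is the power series method of~\cite[Chapter~8]{Cor07}.
Frequency tests for the benefit of small oscillations go back to~\cite{BitFG73}.
The closest result known to us is due to Moehle and Boyd~\cite{MoeB16}, who minimize the resistive loss of an induction motor for a given mean torque by semidefinite programming.
This is an instance of the pointwise problem behind $\Phi$.
For two-port \textsf{pH} systems, long-run and cyclic conversion efficiencies were recently compared in~\cite{PanWSF26}.
To our knowledge, neither the limit distance for nonlinear transitions along the turnpike nor the alternative governed by $\beta$ has been considered before.

The paper is organized as follows.
Section~\ref{sec:prelim} states the problem and defines the toll.
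Section~\ref{sec:coord} introduces coordinates near $\MM$ and analyzes the linearized system.
The two main results are proved in Sections~\ref{sec:toll} and~\ref{sec:second}.
Section~\ref{sec:ex} contains examples, and Section~\ref{sec:conclusion} lists some remaining questions.

\subsubsection*{Notation}
Smooth means $C^\infty$.
The first two derivatives of $g$ at $p$ are written $Dg_p$ and $D^2g_p$, and $\meas$ is the Lebesgue measure.
Linear and bilinear maps are complexified where needed.
A real quadratic map $q$ is extended to complex vectors by $q(\hat\nu):=q(\operatorname{Re}\hat\nu)+q(\operatorname{Im}\hat\nu)$.
The letters $c$ and $C$ stand for positive constants that may change from line to line.

\section{Preliminaries and problem setting}\label{sec:prelim}

As in~\cite{Kar23}, we consider systems
\begin{equation}\label{eq:ph}
E\dot x=g(x)+Bu,\qquad y=B\tp\eta(x),\qquad g:=(J-R)\eta,
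\tag{\textsf{pH}}
\end{equation}
on $\RR^n$, where $J=-J\tp$, $R=R\tp\succeq0$ and $\nabla\mathcal H=E\tp\eta$.
We take $J$, $R$ and $\eta$ to be smooth functions of $x$.
The matrices $E\in\RR^{n,n}$ and $B\in\RR^{n,m}$ are constant, and $B$ has rank $m\ge1$.
A \emph{trajectory} is an absolutely continuous solution for a measurable control with values in a given set $U\subseteq\RR^m$.
Along any trajectory,
\[
\int_0^Ty\tp u\dt=\mathcal H(x(T))-\mathcal H(x(0))+\int_0^T\ell(x)\dt,\qquad \ell:=\eta\tp R\eta .
\]
We call the last integral the \emph{loss}.
The turnpike manifold of~\cite{Kar23} is $\MM:=\{x\mid \ell(x)=0\}$.
For $p_0,p_1\in\MM$, minimizing the supplied energy is equivalent to the problem
\begin{equation}\label{eq:ocp}
\LL_T(p_0,p_1):=\inf\Big\{\int_0^T\ell(x)\dt\ \Big|\ x\text{ trajectory},\ x(0)=p_0,\ x(T)=p_1\Big\}.
\tag{$\mathrm{OCP}_T$}
\end{equation}

\begin{definition}[toll]\label{def:toll}
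Suppose that $\MM$ is a manifold and let $p\in\MM$.
\begin{itemize}
\item The space of \emph{free directions} is $\Delta_p:=\{v\in T_p\MM\mid Ev\in\ran[Dg_p\ \ B]\}$.
\item A vector $\hat x\in\CC^n$ is a \emph{harmonic} if $(i\omega E-Dg_p)\hat x\in\ran B$ for some real $\omega\ne0$.
\item The set $\mathcal C_p$ consists of all $\lambda\in\RR^n$ with $\lambda\tp[Dg_p\ \ B]=0$ and
\[
\lambda\tp D^2g_p(\hat x,\overline{\hat x})\le D^2\ell_p(\hat x,\overline{\hat x})\quad\text{for all harmonics }\hat x .
\]
\item The \emph{toll rate} and the \emph{toll} are
\[
\Phi(p,v):=\sup_{\lambda\in\mathcal C_p}\lambda\tp Ev,\qquad
d_\Phi(p_0,p_1):=\inf_\gamma\int_0^1\Phi(\gamma,\dot\gamma)\dt,
\]
where $v\in T_p\MM$ and $\gamma$ runs through the $C^1$ curves in $\MM$ from $p_0$ to $p_1$.
\end{itemize}
\end{definition}

The toll satisfies the triangle inequality, but it need not be symmetric.
The following assumption is in force in Sections~\ref{sec:coord}--\ref{sec:second}.

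\begin{assumption}\label{as:main}
For every $p\in\MM$, the following holds.
\begin{enumerate}[({B}1)]
\item The set $\MM$ is a connected smooth submanifold of dimension $0<s<n$, and $\ker D^2\ell_p=T_p\MM$.
\item There is $\bar u(p)$ in the interior of $U$ with $g(p)+B\bar u(p)=0$.
\item The matrix $[E\ \ B]$ has rank $n$, and $Ev\notin\ran B$ for $0\neq v\in T_p\MM$.
\item For all $\sigma\in\CC$, the spaces $\ran[\sigma E-Dg_p\ \ B]$ and $ET_p\MM$ span $\CC^n$.
\item The distribution $\Delta$ has constant dimension $s-k$ and is involutive.
\item The set $\mathcal C_p$ is bounded.
\end{enumerate}
\end{assumption}

\begin{remark}
If $f=R^{1/2}\eta$ is smooth and $\MM$ is connected, then (B1) follows from the rank condition of~\cite{Kar23}, because $D^2\ell_p=2Df_p\tp Df_p$.
Condition (B4) is a Hautus test transversal to $\MM$.
Involutivity is automatic if $\Delta$ has dimension $0$, $1$ or $s$.
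Condition (B6) will mean that oscillations can move the state in all directions that are not free.
\end{remark}

By (B2), a trajectory can wait on $\MM$ without loss.
Hence $\LL_T(p_0,p_1)$ is nonincreasing in $T$.
We denote its limit by $\LL_\infty(p_0,p_1)$.

\section{Coordinates near the turnpike manifold}\label{sec:coord}

The orthogonal projection onto $\MM$ used in~\cite{Kar23} is not adapted to the dynamics.
We replace it by an oblique one.

\begin{lemma}\label{lem:coord}
There is a smooth retraction $\pi$ of a neighborhood of $\MM$ onto $\MM$ with the following property.
Near each point of $\MM$, there are coordinates $z=(a,b)\in\RR^k\times\RR^{s-k}$ and $\nu=(\xi,w)\in\RR^{n-m-s}\times\RR^m$ such that $\MM=\{\nu=0\}$, $\pi(z,\nu)=(z,0)$ and $\Delta=\ker Da$ on $\MM$.
A curve solves~\eqref{eq:ph} for some $\RR^m$-valued input if and only if it solves a smooth system
\begin{equation}\label{eq:nf}
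\dot a=q_z(\nu)+O(\norm\nu^3),\quad
\dot b=L_z\nu+O(\norm\nu^2),\quad
\dot\xi=F_z\xi+G_zw+O(\norm\nu^2),
\end{equation}
where $q_z$ is quadratic.
Moreover, $\ell=r_z(\nu)+O(\norm\nu^3)$ with a positive definite quadratic form $r_z$.
For each fixed $z$, the system
\begin{equation}\label{eq:lin}
\dot b=L_z\nu,\qquad\dot\xi=F_z\xi+G_zw
\end{equation}
with input $w$ is controllable.
\end{lemma}

\begin{proof}
Choose $W\in\RR^{n,n-m}$ with $\ker W\tp=\ran B$, and set $\Gamma:=W\tp E$ and $A_p:=W\tp Dg_p$.
A curve solves~\eqref{eq:ph} for some input if and only if $\Gamma\dot x=W\tp g(x)$.
By (B2), $W\tp g$ vanishes on $\MM$.
By (B3), $\Gamma$ is surjective, and it is injective on $T_p\MM$.
The spaces $\Gamma T_p\MM$ and $\ran A_p$ span $\RR^{n-m}$ by (B4), and their intersection is $\Gamma\Delta_p$.
Thus $A_p$ has constant rank.
The orthogonal complement $Y_p$ of $\Gamma\Delta_p$ in $\ran A_p$ is therefore a smooth bundle, and
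\[
\RR^{n-m}=\Gamma T_p\MM\oplus Y_p,\qquad\RR^n=T_p\MM\oplus\Gamma^{-1}(Y_p).
\]
Let $\pi$ be the projection of a tubular neighborhood with fibers in $p+\Gamma^{-1}(Y_p)$.

By the Frobenius theorem, there is a local parametrization $p(z)$ of $\MM$ with $\Delta=\ker Da$.
Let $Y(z)$ be a frame of $Y_{p(z)}$, let $\Gamma^+$ be a right inverse of $\Gamma$, and let the columns of $Z$ be a basis of $\ker\Gamma$.
We define the coordinates by
\[
x=p(z)+\Gamma^+Y(z)\xi+Zw .
\]
Then $\Gamma x=\Psi(z,\xi):=\Gamma p(z)+Y(z)\xi$, and $\Psi$ is a local diffeomorphism at $\xi=0$.
The state equation becomes $(\dot z,\dot\xi)=(D\Psi)^{-1}W\tp g(x)$.
Its right-hand side vanishes for $\nu=0$, and its linear part in $\nu$ has the range
\begin{equation}\label{eq:range}
(D\Psi)^{-1}(\Gamma\Delta_p\oplus Y_p)=\{0\}\times\RR^{s-k}\times\RR^{n-m-s}.
\end{equation}
This gives~\eqref{eq:nf}.
The expansion of $\ell$ follows from (B1).

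In the linearized coordinates, $\sigma\Gamma-A_p$ is the map
\begin{equation}\label{eq:pencil}
(a,b,\xi,w)\mapsto\big(\sigma a,\ \sigma b-L_z\nu,\ (\sigma-F_z)\xi-G_zw\big).
\end{equation}
By (B4), the third component is surjective.
Hence the last two components are jointly surjective for $\sigma\ne0$.
For $\sigma=0$, the same holds by~\eqref{eq:range}.
This is the Hautus test for~\eqref{eq:lin}.
\end{proof}

Near a compact part of $\MM$, the quantities $\norm\nu^2$, $\ell(x)$ and $\dist(x,\MM)^2$ are comparable.
We regard $w$ as the input of~\eqref{eq:nf}.
The actual control is determined by $Bu=E\dot x-g(x)$.
By (B2), it lies in $U$ whenever $\nu$ and $\dot w$ are sufficiently small.

Next, we express the toll in these coordinates.
Let
\[
\mathcal V_{z,\omega}:=\{(\hat\xi,\hat w)\mid i\omega\hat\xi=F_z\hat\xi+G_z\hat w\}\quad(\omega\in\RR),\qquad
\mathcal V_{z,\infty}:=\{(\hat\xi,\hat w)\mid\hat\xi=0\}.
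\]
These complex spaces are the kernels of the surjective matrices $(1+i\omega)^{-1}[i\omega-F_z\ \ -G_z]$.
Hence they depend continuously on $z$ and on $\omega\in\RR\cup\{\infty\}$.
For $\mu\in\RR^k$, the function
\[
h_z(\mu):=\max\big\{\mu\tp q_z(\hat\nu)\ \big|\ \omega\in\RR\cup\{\infty\},\ \hat\nu\in\mathcal V_{z,\omega},\ r_z(\hat\nu)=1\big\}
\]
is therefore continuous in $(z,\mu)$.

\begin{lemma}\label{lem:phi}
We have $h_z(\mu)>0$ for $\mu\ne0$, and
\[
\Phi(p(z),v)=\varphi_z(Da(v)),\qquad\text{where}\quad\varphi_z(\alpha):=\max\{\mu\tp\alpha\mid h_z(\mu)\le1\}.
\]
The function $\varphi_z(\alpha)$ is continuous in $(z,\alpha)$, and $c\norm\alpha\le\varphi_z(\alpha)\le C\norm\alpha$ locally uniformly in $z$.
In particular, $\Phi(p,v)=0$ if and only if $v\in\Delta_p$.
\end{lemma}

\begin{proof}
Let $\mathbf a$ be the $a$-component of $\Psi^{-1}$.
By~\eqref{eq:range}, the kernel of $D\mathbf a_{\Gamma p}$ is $\ran A_p$.
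Thus $\mu\mapsto\lambda:=W(D\mathbf a_{\Gamma p})\tp\mu$ is a bijection from $\RR^k$ onto the left kernel of $[Dg_p\ \ B]$.
It satisfies $\lambda\tp Ev=\mu\tp Da(v)$ for $v\in T_p\MM$.

We have $\dot a=D\mathbf a_{\Gamma x}W\tp g(x)$.
Differentiating this function twice at $p$, in a direction $x'$ with $\nu$-component $\nu'$, gives
\[
2\mu\tp q_z(\nu')=\lambda\tp D^2g_p(x',x')+2\mu\tp D^2\mathbf a_{\Gamma p}(\Gamma x',A_px').
\]
If $\hat x=x'+ix''$ is a harmonic, then $A_px'=-\omega\Gamma x''$ and $A_px''=\omega\Gamma x'$.
The last term therefore cancels when we add the identities for $x'$ and $x''$.
We obtain $\lambda\tp D^2g_p(\hat x,\overline{\hat x})=2\mu\tp q_z(\hat\nu)$, and also $D^2\ell_p(\hat x,\overline{\hat x})=2r_z(\hat\nu)$.
By~\eqref{eq:pencil}, the $\nu$-components of the harmonics with frequency $\omega$ form the space $\mathcal V_{z,\omega}$.
By continuity in $\omega$, it follows that $\lambda\in\mathcal C_p$ if and only if $h_z(\mu)\le1$.

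Since $h_z$ is positively homogeneous, (B6) gives $h_z(\mu)>0$ for $\mu\neq0$.
For $k\ge1$, we get $\varphi_z(\alpha)=\max_{\norm\mu=1}\mu\tp\alpha/h_z(\mu)$, which implies the remaining claims.
For $k=0$, we have $\varphi_z=0$.
\end{proof}

We will use the Kalman--Yakubovich--Popov lemma in the following form.

\begin{proposition}[frequency theorem, \cite{Wil71}]\label{prop:kyp}
Let $(F,G)$ be controllable, and let $\Theta$ be a real quadratic form with $\Theta(\hat\xi,\hat w)\ge0$ whenever $i\omega\hat\xi=F\hat\xi+G\hat w$ and $\omega\in\RR$.
Then there is a symmetric matrix $P$ such that
\[
\Theta(\xi,w)-2\xi\tp P(F\xi+Gw)\ge0\quad\text{for all }\xi,w .
\]
If $\Theta(0,w)=w\tp Sw$ with $S\succ0$, then $P$ can be chosen such that the left-hand side equals $(w-K\xi)\tp S(w-K\xi)$ and $F+GK$ has no eigenvalue with positive real part.
\end{proposition}

We call a smooth, compactly supported solution $(b,\xi,w)$ of~\eqref{eq:lin} a \emph{loop at $z$}.
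Its \emph{displacement} is $\int q_z(\nu)\dt$, and its \emph{cost} is $\int r_z(\nu)\dt$.
The next lemma provides the linear ingredients of the lower and the upper bound.

\begin{lemma}\label{lem:linear}\hfill
\begin{enumerate}[(i)]
\item If $h_z(\mu)\le1$, there is a symmetric $P$ with
$\mu\tp q_z(\nu)+2\xi\tp P(F_z\xi+G_zw)\le r_z(\nu)$ for all $\nu$.
Its norm is bounded uniformly in $\mu$ and locally uniformly in $z$.
\item For all $\alpha\in\RR^k$ and $\kappa>0$, there is a loop at $z$ with displacement $\alpha$ and cost at most $\varphi_z(\alpha)+\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Proposition~\ref{prop:kyp} to $r_z-\mu\tp q_z$.
Integrate the inequality along solutions of $\dot\xi=F_z\xi+G_zw$ that lead from $0$ to $\xi_0$ and from $\xi_0$ to $0$ in unit time, with $L^2$ norm at most $C\norm{\xi_0}$.
This yields $|\xi_0\tp P\xi_0|\le C\norm{\xi_0}^2$.

(ii) Loops can be scaled, and they can be added after their supports have been shifted apart.
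Hence the pairs of displacement and cost form a convex cone.
Suppose that $\theta\ge0$ and $\mu\tp\int q_z(\nu)\dt\le\theta\int r_z(\nu)\dt$ for all loops.
We claim that $h_z(\mu)\le\theta$.
For $\hat\nu\in\mathcal V_{z,\omega}$ with real $\omega\ne0$, the function $\operatorname{Re}(e^{i\omega t}\hat\nu)$ belongs to a periodic solution of~\eqref{eq:lin}.
By controllability, $N$ periods of it can be completed to a loop by two end pieces that do not depend on $N$.
Dividing by $N$ and letting $N\to\infty$ gives $\mu\tp q_z(\hat\nu)\le\theta r_z(\hat\nu)$, which proves the claim.

The case $\theta=0$ shows that the convex cone of displacements lies in no half-space, so it is $\RR^k$.
Thus the infimal cost $\tilde\varphi(\alpha)$ of a loop with displacement $\alpha$ is finite and sublinear.
It is the maximum of its linear minorants $\alpha\mapsto\mu\tp\alpha$.
By the case $\theta=1$, these satisfy $h_z(\mu)\le1$.
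Hence $\tilde\varphi\le\varphi_z$.
\end{proof}

\section{The toll along the turnpike}\label{sec:toll}

We begin with the lower bound.
The matrix $P$ of Lemma~\ref{lem:linear} need not depend smoothly on its data, so we freeze it on long time windows.

\begin{proposition}\label{prop:lower}
Let $\mathcal D\subseteq\MM$ be compact.
There is $C>0$, and for each $\kappa>0$ there is $\delta>0$, such that every trajectory with $\dist(x(t),\mathcal D)\le\delta$ on an interval $[0,T]$ satisfies
\[
d_\Phi\big(\pi(x(0)),\pi(x(T))\big)\le(1+\kappa)\int_0^T\ell(x)\dt+C\ell(x(0))+C\ell(x(T)).
\]
\end{proposition}

\begin{proof}
Cover $\mathcal D$ by finitely many charts from Lemma~\ref{lem:coord} with convex domains on which all estimates are uniform.
The constants $C$ below depend only on this cover.
Let $\tau\ge1$, and consider a window $[t',t'']$ of length at most $3\tau$.
We have $\norm{\dot z}\le C\delta$.
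If $\tau\delta$ is small, the trajectory therefore stays in one chart during the window, and $\norm{z(t)-z'}\le C\tau\delta$ with $z':=z(t')$.

Set $\alpha:=a(t'')-a(t')$.
Choose $\mu$ with $h_{z'}(\mu)\le1$ and $\mu\tp\alpha=\varphi_{z'}(\alpha)$, and let $P$ be given by Lemma~\ref{lem:linear}(i).
By~\eqref{eq:nf},
\[
\ddt\big(\mu\tp a+\xi\tp P\xi\big)\le r_{z'}(\nu)+C\tau\delta\norm\nu^2\le(1+C\tau\delta)\,\ell(x).
\]
By Lemma~\ref{lem:phi}, the coordinate segment from $z(t')$ to $z(t'')$ has $\Phi$-length at most $(1+o(1))\varphi_{z'}(\alpha)$, where $o(1)$ refers to $\tau\delta\to0$.
Integration gives
\begin{equation}\label{eq:window}
d_\Phi\big(\pi(x(t')),\pi(x(t''))\big)\le(1+o(1))\int_{t'}^{t''}\ell(x)\dt+C\ell(x(t'))+C\ell(x(t'')).
\end{equation}

For $1\le j\le T/(2\tau)$, let $t_j$ minimize $\ell(x(\cdot))$ on $[(2j-1)\tau,2j\tau]$.
These points divide $[0,T]$ into windows of length at most $3\tau$, and $\sum_j\ell(x(t_j))\le\tau^{-1}\int_0^T\ell(x)\dt$.
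Summing~\eqref{eq:window} yields the asserted inequality with the factor $1+o(1)+2C/\tau$.
We choose first $\tau$ large and then $\delta$ small.
\end{proof}

For the upper bound, we move from rest to rest in many short steps.

\begin{lemma}\label{lem:step}
Fix a chart, a point $z_0$, a vector $v=(\alpha,v_b)$ and $\kappa\in(0,1)$.
There is a time $\tau$ such that the following holds for all sufficiently small $\delta>0$ and $\norm{z-z_0}$.
If $\norm{z'-z-\delta^2v}\le\kappa\delta^2$, then some trajectory leads from $(z,0)$ to $(z',0)$ in time $\tau$, satisfies $\nu=O(\delta)$, and has loss at most $\delta^2(\varphi_{z_0}(\alpha)+C\kappa)$.
The constant $C$ depends only on the chart and on $z_0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:linear}(ii), there are loops $\nu_0$ and $\nu_{\pm1},\dots,\nu_{\pm k}$ at $z_0$ with disjoint supports in some interval $(0,\tau)$ and the following properties.
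The loop $\nu_0$ has displacement $\alpha$ and cost at most $\varphi_{z_0}(\alpha)+\kappa$.
The loop $\nu_{\pm j}$ has displacement $\pm e_j$ and cost at most $C$.
By controllability, there is a linear map $\psi\mapsto w^\psi\in C_c^\infty(0,\tau)$ such that $w^\psi$ steers~\eqref{eq:lin} at $z_0$ from $0$ to $\psi$.

Apply the input $w=\sum_j\theta_jw_j+w^\psi$ to~\eqref{eq:nf}, starting from $(z,0)$.
The vector $(b(\tau)-b(0),\xi(\tau))$ is a smooth function of $(z,\theta,\psi)$ that vanishes for $(\theta,\psi)=0$.
At $(z_0,0,0)$, its derivative is zero in $\theta$ and the identity in $\psi$.
By the implicit function theorem, it equals $(b'-b,0)$ for a smooth choice of $\psi$ with
\[
\psi=O\big(\norm{b'-b}+\norm\theta^2+\norm\theta\norm{z-z_0}\big).
\]

For $\sigma\in\RR^k$ with $\norm\sigma\le2\kappa$, set $\theta_0:=\delta$ and $\theta_{\pm j}:=\delta\max(\pm\sigma_j,0)^{1/2}$.
Since $b'-b=O(\delta^2)$, we get $\nu=\sum_j\theta_j\nu_j+o(\delta)$ as $(\delta,z)\to(0,z_0)$, uniformly in $t$, $\sigma$ and $z'$.
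The supports are disjoint, so
\[
a(\tau)-a(0)=\delta^2\big(\alpha+\sigma+e(\sigma)\big),\qquad
\int_0^\tau\ell\dt\le\delta^2\big(\varphi_{z_0}(\alpha)+C\kappa+o(1)\big),
\]
where $e$ is continuous and tends to zero uniformly.
Once $\norm e\le\kappa$, the map $\sigma\mapsto\delta^{-2}(a'-a)-\alpha-e(\sigma)$ sends the closed ball of radius $2\kappa$ into itself.
By Brouwer's theorem it has a fixed point, for which $a(\tau)=a'$.
Finally, $\nu$ and $\dot w$ are $O(\delta)$, so the control is admissible.
\end{proof}

We can now prove the first main result.

\begin{theorem}[the least loss along the turnpike is the toll]\label{thm:toll}
Under Assumption~\ref{as:main}, the following holds for all $p_0,p_1\in\MM$.
\begin{enumerate}[(i)]
\item Let $x_j$ be uniformly bounded trajectories from $p_0$ to $p_1$, on arbitrary horizons $T_j$, with $\sup_t\dist(x_j(t),\MM)\to0$. Then
\[
\liminf_{j\to\infty}\int_0^{T_j}\ell(x_j)\dt\ge d_\Phi(p_0,p_1).
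\]
\item For each $\kappa>0$ and all large $T$, there are uniformly bounded trajectories from $p_0$ to $p_1$ on $[0,T]$ with loss at most $d_\Phi(p_0,p_1)+\kappa$ and $\dist(x(t),\MM)\le C_\kappa T^{-1/2}$.
\end{enumerate}
In particular, $\LL_\infty\le d_\Phi$.
\end{theorem}

\begin{proof}
For (i), apply Proposition~\ref{prop:lower} to the intersection of $\MM$ with a large closed ball.

For (ii), choose a $C^1$ curve $\gamma:[0,1]\to\MM$ from $p_0$ to $p_1$ of $\Phi$-length at most $d_\Phi(p_0,p_1)+\kappa/3$.
For each $t_0\in[0,1]$, apply Lemma~\ref{lem:step} with $z_0=\gamma(t_0)$, $v=\dot\gamma(t_0)$ and a sufficiently small tolerance.
For $t$ near $t_0$ and small $\delta$, it gives a step from $\gamma(t)$ to $\gamma(t+\delta^2)$ with loss at most $\delta^2(\Phi(\gamma(t),\dot\gamma(t))+\kappa/3)$.
Finitely many of these neighborhoods cover $[0,1]$.
Let $\tau$ be the longest of the corresponding step times, and set $N:=\lfloor T/\tau\rfloor$ and $\delta:=N^{-1/2}$.
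We concatenate the steps from $\gamma(j/N)$ to $\gamma((j+1)/N)$ and then wait at $p_1$.
The loss is bounded by $\kappa/3$ plus a Riemann sum for the length of $\gamma$, and $\nu=O(T^{-1/2})$.
\end{proof}

Without free directions, the toll also governs~\eqref{eq:ocp} for nearby endpoints, although that problem has no state constraint.

\begin{corollary}\label{cor:local}
Assume in addition that $\Delta=0$, that $E$ is invertible and that $U$ is bounded. Let $p_0\in\MM$.
\begin{enumerate}[(i)]
\item For each $\varrho>0$, there is $\varepsilon>0$ such that every trajectory that starts at $p_0$ and has loss at most $\varepsilon$ stays within distance $\varrho$ of $p_0$.
\item We have $\LL_\infty(p_0,p_1)>0$ for all $p_1\in\MM\setminus\{p_0\}$, and
\[
\lim_{p_1\to p_0}\frac{\LL_\infty(p_0,p_1)}{d_\Phi(p_0,p_1)}=1 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Suppose that the trajectory first reaches distance $\varrho$ from $p_0$ at time $t_1$.
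On $[0,t_1]$, we have $\norm{\dot x}\le C$.
To reach distance $\delta$ from $\MM$, the trajectory must spend a time of at least $\delta/(2C)$ at distance at least $\delta/2$.
This causes a loss bounded below in terms of $\delta$ and $\varrho$.
Hence $\dist(x,\MM)\le\delta$ on $[0,t_1]$ if $\varepsilon$ is small.
For small $\delta$, Proposition~\ref{prop:lower} gives $d_\Phi(p_0,\pi(x(t_1)))\le2\varepsilon+C\delta^2$.
On the other hand, $\norm{\pi(x(t_1))-p_0}\ge\varrho/2$, and $\Phi(p,v)\ge c\norm v$ on bounded parts of $\MM$.
Thus $c\varrho/2\le2\varepsilon+C\delta^2$, which is false for small $\delta$ and $\varepsilon$.

(ii) Positivity follows from (i).
As $p_1\to p_0$, we have $\LL_\infty\le d_\Phi\to0$.
By (i), almost optimal trajectories then stay arbitrarily close to $p_0$.
Proposition~\ref{prop:lower} yields $d_\Phi\le(1+\kappa)\LL_\infty$ for any fixed $\kappa>0$ once $p_1$ is close enough to $p_0$.
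\end{proof}

\section{Optimal trajectories on one-dimensional turnpikes}\label{sec:second}

Even for nearby endpoints, Corollary~\ref{cor:local} leaves open whether $\LL_\infty=d_\Phi$.
We now study this question for $s=1$ and $\Delta=0$.
Then $z=a$ is a scalar, and we choose the chart such that $p_0$ corresponds to $z=0$.
For $\omega\in[0,\infty]$, let $e_z(\omega)$ be the largest eigenvalue of $q_z$ relative to $r_z$ on $\mathcal V_{z,\omega}$.
This is the best displacement per unit of loss at frequency $\omega$.
The toll rate in the direction of increasing $z$ is $\mu(z):=\varphi_z(1)=1/\max_\omega e_z(\omega)$.

\begin{assumption}\label{as:second}\hfill
\begin{enumerate}[({B}1)]
\setcounter{enumi}{6}
\item We have $s=1$ and $\Delta=0$, the matrix $E$ is invertible, and $U$ is compact and convex.
\item The function $e_0$ attains its maximum over $[0,\infty]$ at exactly one point $\omega_*$, which lies in $(0,\infty)$. The eigenvalue $e_0(\omega_*)$ is simple, and $e_0''(\omega_*)<0$.
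\end{enumerate}
\end{assumption}

By continuity and the implicit function theorem, (B8) persists for $z$ near $0$, with smooth functions $\omega_*(z)$ and $\mu(z)$.
Throughout this section, $z$ is restricted to a small interval around $0$.
We set $\Theta_z:=r_z-\mu(z)q_z$ and often drop the index $z$.

\begin{lemma}\label{lem:riccati}
There are matrices $P$, $K$ and $S\succ0$, depending smoothly on $z$, with
\begin{equation}\label{eq:square}
\Theta(\xi,w)-2\xi\tp P(F\xi+Gw)=(w-K\xi)\tp S(w-K\xi).
\end{equation}
The matrix $F_*:=F+GK$ has the algebraically simple eigenvalues $\pm i\omega_*$, and its other eigenvalues have negative real part.
\end{lemma}

\begin{proof}
Since $e_z(\infty)<e_z(\omega_*)$, the form $\Theta(0,\cdot)$ is positive definite.
For each $z$, Proposition~\ref{prop:kyp} gives~\eqref{eq:square}, with no eigenvalue of $F_*$ in the open right half-plane.
On $\mathcal V_{z,\omega}$, the term containing $P$ vanishes, so $\Theta(\hat\nu)=\norm{S^{1/2}(\hat w-K\hat\xi)}^2$.
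The null vectors of $\Theta$ in $\mathcal V_{z,\omega}$ thus correspond to the eigenvectors of $F_*$ for $i\omega$.
By (B8), the only imaginary eigenvalues are $\pm i\omega_*$, and they are geometrically simple.

Suppose that $(F_*-i\omega_*)\xi_1=\xi_0$ for an eigenvector $\xi_0$.
Then $\hat\xi:=\xi_0+i(\omega-\omega_*)\xi_1$ satisfies $(i\omega-F_*)\hat\xi=-(\omega-\omega_*)^2\xi_1$.
The matrix $[i\omega_*-F\ \ G]$ is surjective, so a correction of order $(\omega-\omega_*)^2$ turns $(\hat\xi,K\hat\xi)$ into an element of $\mathcal V_{z,\omega}$.
On this element, $\Theta=O((\omega-\omega_*)^4)$.
This contradicts $e_z''(\omega_*)<0$, so the eigenvalues are algebraically simple.

It remains to prove smoothness.
Write $\Theta=\xi\tp Q\xi+2w\tp N\xi+w\tp Sw$, and set $\tilde F:=F-GS^{-1}N$ and $M:=GS^{-1}G\tp$.
Identity~\eqref{eq:square} gives $K=S^{-1}(G\tp P-N)$ and
\[
\mathbb H:=\begin{bmatrix}\tilde F&M\\Q-N\tp S^{-1}N&-\tilde F\tp\end{bmatrix}
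=\begin{bmatrix}I&0\\P&I\end{bmatrix}\begin{bmatrix}F_*&M\\0&-F_*\tp\end{bmatrix}\begin{bmatrix}I&0\\-P&I\end{bmatrix}.
\]
Let $(\xi,\psi)$ be an eigenvector of the middle factor for $\pm i\omega_*$.
Then $\psi^*(F_*\mp i\omega_*)=0$, and the first block row gives $\psi^*M\psi=0$.
By controllability, $\psi=0$.
Hence the graph of $P$ is the direct sum of the stable subspace of $\mathbb H$ and $\ker(\mathbb H^2+\omega_*^2I)$.
Both spaces have constant dimension, and $\mathbb H$ and $\omega_*$ are smooth in $z$.
So both spaces are smooth in $z$, and so are $P$ and $K$.
\end{proof}

After a smooth change of the frame $Y(z)$, we may write $\xi=(\zeta,\xi^-)$ with $\zeta\in\CC\cong\RR^2$, such that $F_*$ multiplies $\zeta$ by $i\omega_*$ and acts on $\xi^-$ by a Hurwitz matrix.
For a polynomial $V(\xi)$, let $\langle V\rangle$ be its mean over the circle $\{|\zeta|=1,\ \xi^-=0\}$.
By~\eqref{eq:square}, we have $\mu\langle q(\xi,K\xi)\rangle=\langle r(\xi,K\xi)\rangle>0$.
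We scale $\zeta$ such that $\langle q(\xi,K\xi)\rangle=1$.

The next lemma defines the coefficient $\beta$.
Its proof combines the power series method of Al'brekht~\cite{Alb61} with the classical computation of Lyapunov coefficients.

\begin{lemma}\label{lem:normal}
There are smooth functions $\beta(z)$, $X(z)$, $w_*(z,\xi)=K\xi+O(\norm\xi^2)$ and $\mathcal S(z,\xi)=\int_0^z\mu+O(\norm\xi^2)$ such that, with $\tilde w:=w-w_*$, solutions of~\eqref{eq:nf} near $p_0$ satisfy
\begin{align}
\ell-\ddt\mathcal S&=\beta(z)\norm\xi^4+O(\norm\xi^5)+\Xi,\qquad c\norm{\tilde w}^2\le\Xi\le C\norm{\tilde w}^2,\label{eq:id1}\\
\ddt\big(z+\xi\tp X\xi\big)&=|\zeta|^2+O\big(\norm\xi\norm{\tilde w}+\norm{\tilde w}^2+\norm\xi^3\big).\label{eq:id2}
\end{align}
\end{lemma}

\begin{proof}
Consider the operator $\mathcal AV:=D_\xi V\,F_*\xi$ on homogeneous polynomials of degree $j$.
Its eigenvalues are the sums of $j$ eigenvalues of $F_*$.
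For $j=3$, it is therefore invertible.
For $j=2$ and $j=4$, the eigenvalue zero is simple, with eigenvector $|\zeta|^j$.
Since $\langle\mathcal AV\rangle=0$, the operator is then invertible on $\{V\mid\langle V\rangle=0\}$.
All these inverses are smooth in $z$.

Start with $\mathcal S=\int_0^z\mu+\xi\tp P\xi$, and regard $\ell-\ddt\mathcal S$ as a function of $(z,\xi,w)$.
Its expansion in $\nu$ begins with the quadratic form~\eqref{eq:square}.
Hence it is uniformly convex in $w$ near $\nu=0$.
It has a smooth minimizer $w_*=K\xi+O(\norm\xi^2)$, and its minimum has the form $n_3+n_4+O(\norm\xi^5)$, where $n_j$ is homogeneous of degree $j$ in $\xi$.

Now add to $\mathcal S$ a homogeneous polynomial $\mathcal S_j$ of degree $j\ge3$ in $\xi$, with coefficients depending on $z$.
Since $\dot z=O(\norm\nu^2)$, this changes $\ell-\ddt\mathcal S$ by $-D_\xi\mathcal S_j(F\xi+Gw)+O(\norm\nu^{j+1})$.
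The old and the new minimizer are both $K\xi+O(\norm\xi^2)$, so the minimum changes by $-\mathcal A\mathcal S_j+O(\norm\xi^{j+1})$.
We first solve $\mathcal A\mathcal S_3=n_3$.
With the resulting new quartic term $n_4$, we set
\[
\beta(z):=\langle n_4\rangle
\]
and solve $\mathcal A\mathcal S_4=n_4-\beta\norm\xi^4$.
This proves~\eqref{eq:id1}, where $w_*$ is the final minimizer and $\Xi$ is the excess over the minimum.
For~\eqref{eq:id2}, solve $\mathcal A(\xi\tp X\xi)=|\zeta|^2-q(\xi,K\xi)$ and insert $w=K\xi+\tilde w+O(\norm\xi^2)$ into~\eqref{eq:nf}.
\end{proof}

Let $p_1\in\MM$ have a small coordinate $z_1>0$.
Then $d_\Phi(p_0,p_1)=\int_0^{z_1}\mu\,\mathrm{d}z$.
For trajectories from $p_0$ to $p_1$ that stay near $p_0$, the integral of~\eqref{eq:id1} is thus the loss minus the toll.
We first construct good competitors.

\begin{lemma}\label{lem:competitor}
Let $z_1>0$ be sufficiently small.
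Let $\chi\in C_c^\infty(0,1)$ and $\bar z(t):=\int_0^t\chi^2$, and assume that $\bar z(1)=z_1$.
Then, as $T\to\infty$,
\[
\LL_T(p_0,p_1)\le d_\Phi(p_0,p_1)+\frac1T\int_0^1\beta(\bar z)\chi^4\dt+O(T^{-3/2}).
\]
\end{lemma}

\begin{proof}
In terms of $\tilde w$, the equation for $\xi$ reads
\[
\dot\xi=F_*\xi+G\tilde w+f_2(z,\xi)+O\big(\norm\xi^3+\norm\xi\norm{\tilde w}+\norm{\tilde w}^2\big),
\]
where $f_2$ is quadratic in $\xi$.
Let $\xi_1(\vartheta):=(e^{i\vartheta},0)$.
The function $f_2(z,\xi_1)$ contains only the Fourier modes $0$ and $\pm2$, and neither $0$ nor $\pm2i\omega_*$ is an eigenvalue of $F_*$.
Hence $\omega_*\partial_\vartheta\xi_2-F_*\xi_2=f_2(z,\xi_1)$ has a smooth periodic solution $\xi_2(z,\vartheta)$.
Choose a constant matrix $\tilde K$ such that $F_*+G\tilde K$ is Hurwitz at $z=0$.
These matrices then have a common quadratic Lyapunov function on an interval around $0$.
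We require that $[-z_1,3z_1]$ lies in this interval.

Let $\delta:=T^{-1/2}$ and $\theta\in[\frac12,\frac32]$.
Starting at $p_0$, we apply on $[0,T-1]$ the feedback
\[
\tilde w=\tilde K(\xi-\xi^{\mathrm a}),\qquad
\xi^{\mathrm a}:=\rho\,\xi_1(\vartheta)+\rho^2\xi_2(z,\vartheta),\qquad
\rho(t):=\delta\theta\chi(t/T),
\]
where $\dot\vartheta=\omega_*(z)$ and $\vartheta(0)=0$.
As long as $\norm{\xi-\xi^{\mathrm a}}\le\delta^2$ and $z\in[-z_1,3z_1]$, we have $\dot z=O(\delta^2)$ and $\dot\rho=O(\delta^3)$.
By the choice of $\xi_2$,
\[
\ddt(\xi-\xi^{\mathrm a})=(F_*+G\tilde K)(\xi-\xi^{\mathrm a})+O(\delta^3).
\]
The Lyapunov function gives $\xi-\xi^{\mathrm a}=O(\delta^3)$, and hence $\tilde w=O(\delta^3)$.
The right-hand side of~\eqref{eq:id2} is then $\rho^2+O(\delta^3)$, so
\begin{equation}\label{eq:zt}
z(t)=\theta^2\bar z(t/T)+O(\delta).
\end{equation}
For large $T$, both conditions therefore persist up to time $T-1$.
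At that time, $\xi^{\mathrm a}=0$ and $\nu=O(\delta^3)$.

On $[T-1,T]$, we let $w$ decrease linearly to zero and add a correction from $C_c^\infty(T-1,T)$.
As in Lemma~\ref{lem:step}, controllability and the implicit function theorem give a correction of size $O(\delta^3)$, depending continuously on $\theta$, for which $\nu(T)=0$.
Then~\eqref{eq:zt} holds on all of $[0,T]$.
By the intermediate value theorem, $z(T)=z_1$ for some $\theta=1+O(\delta)$.
The control is admissible because $\nu$ and $\dot w$ are $O(\delta)$.
Finally, the right-hand side of~\eqref{eq:id1} equals $\delta^4\beta(\bar z(t/T))\chi(t/T)^4+O(\delta^5)$.
Integration over $[0,T]$ proves the claim.
\end{proof}

\begin{theorem}[paying the toll or taking a detour]\label{thm:second}
Let Assumptions~\ref{as:main} and~\ref{as:second} hold, and let $p_1\in\MM$ have a sufficiently small coordinate $z_1>0$.
Then~\eqref{eq:ocp} has optimal trajectories for all large $T$, and the following holds.
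\begin{enumerate}[(i)]
\item If $\beta(0)>0$, then
\[
\LL_T(p_0,p_1)=d_\Phi(p_0,p_1)+\frac1T\Big(\int_0^{z_1}\sqrt{\beta}\,\mathrm{d}z\Big)^2+o(1/T).
\]
For large $T$, every optimal trajectory $x^*$ satisfies $\sup_t\dist(x^*(t),\MM)\le CT^{-1/5}$ and
\begin{equation}\label{eq:sharp}
\meas\big\{t\in[0,T]\ \big|\ \dist(x^*(t),\MM)>cT^{-1/2}\big\}\ge cT .
\end{equation}
\item If $\beta(0)<0$, then $\LL_\infty(p_0,p_1)<d_\Phi(p_0,p_1)$.
For large $T$, every optimal trajectory satisfies $\sup_t\dist(x^*(t),\MM)\ge c$.
\end{enumerate}
The constants $c,C>0$ do not depend on $T$.
\end{theorem}

\begin{proof}
We abbreviate $d:=d_\Phi(p_0,p_1)$.
By Corollary~\ref{cor:local}(i), trajectories from $p_0$ with loss at most $2d$ stay in a prescribed neighborhood of $p_0$ if $z_1$ is small.
By Theorem~\ref{thm:toll}, $\LL_T<2d$ for large $T$.
Minimizing sequences are therefore bounded, and optimal trajectories exist by Filippov's theorem.

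(i) Let $I:=\int_0^{z_1}\sqrt\beta\,\mathrm{d}z$.
The integral $\int_0^1\beta(\bar z)\dot{\bar z}^2\dt$ equals $I^2$ for the path from $0$ to $z_1$ with $\sqrt{\beta(\bar z)}\,\dot{\bar z}=I$.
We approximate $\dot{\bar z}^{1/2}$ in $L^4$ by functions $\chi$ as in Lemma~\ref{lem:competitor} and obtain $\LL_T\le d+I^2/T+o(1/T)$.

Now consider an optimal trajectory.
We choose the neighborhood of $p_0$ so small that the right-hand side of~\eqref{eq:id1} is at least $c(\norm\xi^4+\norm{\tilde w}^2)$.
Then
\begin{equation}\label{eq:apriori}
\int_0^T\norm\xi^4+\norm{\tilde w}^2\dt\le\frac CT,\qquad\int_0^T\norm\xi^2\dt\le C\LL_T\le C .
\end{equation}
In particular, $\int_0^T\norm\nu^4\dt\le C/T$.
Since $\nu$ is uniformly Lipschitz and $\nu(0)=0$, this gives $\sup_t\norm\nu\le CT^{-1/5}$.

By~\eqref{eq:apriori} and the Cauchy--Schwarz inequality, the remainder in~\eqref{eq:id2} has an integral of order $T^{-1/2}$.
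Multiply~\eqref{eq:id2} by $\sqrt{\beta(z+\xi\tp X\xi)}=\sqrt{\beta(z)}+O(\norm\xi^2)$ and integrate.
This yields
\begin{equation}\label{eq:length}
I=\int_0^T\sqrt{\beta(z)}\,|\zeta|^2\dt+O(T^{-1/2})\le\Big(T\int_0^T\beta(z)\norm\xi^4\dt\Big)^{1/2}+O(T^{-1/2}).
\end{equation}
Together with~\eqref{eq:id1}, we find
\[
\LL_T-d\ge(1-CT^{-1/5})\int_0^T\beta(z)\norm\xi^4\dt\ge\frac{I^2+o(1)}T ,
\]
which proves the expansion.

By~\eqref{eq:length}, we also have $\int_0^T\norm\xi^2\dt\ge c_0>0$ for large $T$.
Let $\mathcal T$ be the set of times with $\norm\xi^2>c_0/(2T)$.
Then
\[
\frac{c_0}2\le\int_{\mathcal T}\norm\xi^2\dt\le\Big(\frac{C\meas\mathcal T}T\Big)^{1/2}.
\]
Hence $\meas\mathcal T\ge cT$.
Since $\norm\xi\le C\dist(x^*,\MM)$, this proves~\eqref{eq:sharp}.

(ii) Lemma~\ref{lem:competitor} gives $\LL_T<d$ for large $T$, so $\LL_\infty<d$.
Suppose that $\sup_t\dist(x^*(t),\MM)\to0$ along a sequence of optimal trajectories with horizons tending to infinity.
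These trajectories are uniformly bounded, so Theorem~\ref{thm:toll}(i) gives $\LL_\infty\ge d$, a contradiction.
\end{proof}

\begin{remark}\label{rem:sharp}
In case (i), the bounded loss implies that optimal trajectories spend a time of at most $C\varepsilon^{-2}$ at distance more than $\varepsilon$ from $\MM$, as in~\cite{Kar23}.
Taking $T=c^2\varepsilon^{-2}$ in~\eqref{eq:sharp} shows that this order is attained.
In particular, neither an exponential turnpike estimate nor an estimate of order $1/T$ holds in the interior of the horizon.
\end{remark}

\section{Examples}\label{sec:ex}

For the planar example of~\cite{Kar23} with $U=\RR$, the matrix $[Dg_p\ \ B]$ is surjective.
Hence $\Delta=T\MM$, and travel is free.
The same holds for every linear system that satisfies Assumption~\ref{as:main}, because $D^2g=0$ makes $\mathcal C_p$ a bounded subspace.
A toll is thus a nonlinear effect.
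Our first example shows that it need not be Riemannian or symmetric.

\begin{example}
Let $Q_1,\dots,Q_s\in\RR^{m,m}$ be symmetric matrices such that the set $\mathcal C:=\{\mu\mid\sum_j\mu_jQ_j\preceq I\}$ is bounded, and let $0$ be an interior point of $U$.
The system
\[
\dot w=-w-\sum_jz_jQ_jw+u,\qquad\dot z_j=w\tp Q_jw,\qquad y=w
\]
is port-Hamiltonian with $\mathcal H=\frac12(\norm w^2+\norm z^2)$ and $\ell=\norm w^2$.
It satisfies Assumption~\ref{as:main} with $\MM=\{w=0\}$ and $\Delta=0$, and $\Phi$ is the support function of $\mathcal C$.
Every trajectory satisfies $\mu\tp\dot z\le\ell$ for all $\mu\in\mathcal C$.
With Theorem~\ref{thm:toll}, we obtain
\[
\LL_\infty(z,z')=\max_{\mu\in\mathcal C}\mu\tp(z'-z)\quad\text{for all }z,z'.
\]
Diagonal matrices $Q_j$ yield every polytope $\mathcal C$ with $0$ in its interior.
\end{example}

\begin{example}[induction motor]
Let $j_1,j_2\in\RR^2$ be the stator and rotor currents, let $\psi_1=2j_1+j_2$ and $\psi_2=j_1+2j_2$ be the fluxes, and let $z$ be the angular momentum.
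With the rotation $\Omega$ by $90$ degrees and a parameter $\gamma\in\RR$, consider
\[
\dot\psi_1=-e^{\gamma\norm{j_1}^2}j_1+u,\qquad
\dot\psi_2=-j_2+z\Omega\psi_2,\qquad
\dot z=-j_2\tp\Omega\psi_2,\qquad y=j_1,
\]
where $U$ is a closed disk around $0$.
This is a \textsf{pH} system with $\mathcal H=\frac12(\psi_1\tp j_1+\psi_2\tp j_2+z^2)$ and $\ell=e^{\gamma\norm{j_1}^2}\norm{j_1}^2+\norm{j_2}^2$.
The turnpike $\MM$ is the $z$-axis, on which the motor spins without current.
In the coordinates $\xi=\psi_2$ and $w=j_1$, we have $\dot\xi=(z\Omega-\frac12I)\xi+\frac12w$.
Conditions (B1)--(B5) and (B7) follow, with $\Delta=0$.

By rotational symmetry, $q_z$ and $r_z$ are diagonalized on $\mathcal V_{z,\omega}$ by the two solutions for which $\xi$ rotates with angular velocity $\pm\omega$.
With the slip $\sigma=\pm\omega-z$, these have $j_2=-\sigma\Omega\xi$ and
\[
q_z=\sigma\norm\xi^2,\qquad r_z=(1+5\sigma^2)\norm\xi^2 .
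\]
The quotient has the extreme values $\pm1/(2\sqrt5)$ at $\sigma=\pm1/\sqrt5$.
This is the optimal slip familiar from drive engineering, cf.~\cite{Abr00}.
Hence (B6) holds and $d_\Phi(z,z')=2\sqrt5\,|z'-z|$.
Condition (B8) holds at every $z\ne-1/\sqrt5$.

Using $j_1=\xi-2j_2$, we find the exact identities
\[
\ell-\ddt\big(\pm2\sqrt5\,z+2\norm\xi^2\big)=\norm{\sqrt5\,j_2\pm\Omega\xi}^2+\big(e^{\gamma\norm{j_1}^2}-1\big)\norm{j_1}^2 .
\]
For $\gamma\ge0$, they show that $\LL_\infty=d_\Phi$ for all endpoints.
The upper sign gives $P=2I$ and $K=I+\frac2{\sqrt5}\Omega$.
Further, $|\zeta|^2=\norm\xi^2/\sqrt5$, $n_3=0$ and $n_4=\gamma\norm{K\xi}^4=\frac{81}5\gamma|\zeta|^4$.
Thus $\beta=81\gamma/5$.

Let $z\ne-1/\sqrt5$, and let $z'-z>0$ be small.
For $\gamma>0$, Theorem~\ref{thm:second} gives
\[
\LL_T(z,z')=2\sqrt5\,(z'-z)+\frac{81\gamma\,(z'-z)^2}{5T}+o(1/T).
\]
In this case, the system also meets the hypotheses of~\cite{Kar23}, with the distance estimate valid on all of $\RR^5$.
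By Remark~\ref{rem:sharp}, the order $\varepsilon^{-2}$ is therefore optimal in that setting.
For $\gamma<0$, optimal trajectories leave a fixed neighborhood of $\MM$ and lose less than the toll.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have asked what it costs to travel along a turnpike manifold of steady states.
Under Assumption~\ref{as:main}, the answer is a Finsler distance whose rate vanishes exactly in the directions accessible to the linearized system.
For one-dimensional turnpikes and nearby endpoints, under Assumption~\ref{as:second}, a quartic coefficient determines whether optimal trajectories pay this toll, provided that it does not vanish.
When it is positive, they attain the order of the known turnpike bound.

Several cases are not covered.
If $\mathcal C_p$ is unbounded, some directions cannot be reached by quadratic rectification, and higher-order terms should matter.
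We have also not treated endpoints outside $\MM$ or turnpikes that carry nonstationary lossless motions.
Finally, an analogue of Theorem~\ref{thm:second} for $s>1$ would have to account for the interaction of several optimal frequencies.

\end{document}
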